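\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}

\def\Rset{\mathbb{R}}
\def\proof{\noindent\mbox{\bf Proof\ }}
\def\qed{\ \hfill $\square$\medskip}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Optimal worst-case time for adaptive set-point regulation of analytic discrete-time systems without an excitation assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the time needed to steer a discrete-time system with $n$ states and $d$ unknown parameters to a target state.
Suppose that the system is real analytic and that, when the parameter is known, every state can be steered to the target within $N$ steps by an input satisfying the controllability rank condition.
With exact state measurements and no excitation assumption, a deterministic adaptive controller reaches the target within $2N+d(N+1)$ steps.
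This worst-case bound is exactly optimal for all $N$ and $d$.
A randomized controller reaches the target within $2N+d+\min\{n,N\}+1$ steps, almost surely for each parameter, which is optimal to within three steps for scalar systems.
For compact sets of parameters and initial states, any neighborhood of the target can be reached within the same bounds with finite memory and under sufficiently small disturbances, at the price of an arbitrarily small failure probability in the randomized case.
Robust finite-memory controllers also exist for merely continuous systems with a reachable target, if an initial experiment leaves at most countably many candidate parameters.
\end{abstract}

\paragraph*{keywords}
adaptive set-point regulation, analytic systems, minimax time, randomized control, robustness

\section{Introduction}
Adaptive controllers for nonlinear systems usually rest on a structural hypothesis, such as a canonical form, linearity in the parameter, or a known Lyapunov function.
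Hanba \cite{Hanba} showed that none of these is needed to steer a $C^1$ discrete-time system, whose parameter lies in a compact convex set, to a target state.
He assumed instead that the target is reachable for each parameter and that an \emph{excitation signal} is given.
This is an input for which the Jacobian of the state sequence with respect to the parameter has full column rank at every initial state and every parameter.
His Theorem~1 reaches the target using exact equation solvers.
His Theorem~2 reaches a neighborhood of it using inexact ones, under a controllability rank condition and known bounds on the steering inputs.
Neither theorem bounds the time, the whole past is stored, and robustness to disturbances is left open.
Must excitation be assumed, and how much time does ignorance of the parameter cost?

We answer these questions for analytic systems.
Let $n$ and $d$ be the dimensions of the state and the parameter.
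Suppose that, when the parameter is known, the target is reachable from every state within $N$ steps with the rank condition.
Then no excitation assumption is needed.
The best time bound that deterministic controllers can guarantee over this class is exactly
\[
2N+d(N+1),
\]
whereas randomized controllers achieve $2N+d+\min\{n,N\}+1$ and cannot guarantee less than $2N+d-1$, even for scalar systems (Theorems~\ref{thm:det}--\ref{thm:lower}).
Thus each additional parameter costs $N+1$ steps without randomization and one step with it, whatever the degree of the nonlinearity or the size of the parameter set.
Examples show that the deterministic bound fails without analyticity or without the rank condition.

We then remove exact data and unbounded memory (Theorems~\ref{thm:robust} and~\ref{thm:final}).
This step needs only continuity and compactness, and it loses no time.
In particular, under hypotheses weaker than those of \cite[Theorem~2]{Hanba}, a neighborhood of the target can be reached in uniformly bounded time, with finite memory, and in spite of small disturbances and measurement errors.

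Among other earlier works, Karafyllis and Krstic \cite{KK} regulate linearly parameterized continuous-time systems by finite-time identification without persistent excitation.
Ho, Le, Doyle and Yue \cite{Ho} allow nonlinear parameterization and large disturbances.
They assume a family of robust controllers, and their bounds depend on its robustness margin and on the size of the parameter set.
Shortest identification experiments are known for linear systems \cite{CWR}, and identification of linearly parameterized analytic systems by random inputs is studied in \cite{Musavi,Boulle}.
For nonlinear analytic parameterizations, Sontag \cite{Sontag} proved that $2d+1$ generic experiments separate all distinguishable parameters.
Moreover, $d+1$ generic measurements identify a given point of a $d$-dimensional algebraic model \cite{GGU}.
We borrow the dimension counting of the last two works.
Their experiments can be chosen independently of one another.
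Here there is a single trajectory, and each experiment starts wherever the unknown plant ended the previous one.
This is the source of the gap between deterministic and randomized control.

\section{Definitions and notations}
The plant is
\begin{equation}
x(t+1)=f(x(t),u(t),\theta),\qquad f:\Rset^n\times\Rset^m\times\Theta\to\Rset^n,
\label{eq:system}
\end{equation}
where $\Theta\subset\Rset^d$ is open and connected, $d\ge1$, and $f$ is continuous.
The true parameter $\theta$ lies in a nonempty set $\Omega\subset\Theta$.
The map $f$, the set $\Omega$ and the target $x_\ast$ are known.
We write $u[i,j]=(u(i),\ldots,u(j))$, and $B(x,r)$ denotes an open ball.
The state reached from $x$ after $t$ steps is $\varphi_t(x,u,\theta)$, and
\[
X_t(x,u,\theta)=(\varphi_1(x,u,\theta),\ldots,\varphi_t(x,u,\theta)).
\]

A \emph{deterministic controller} is a sequence of arbitrary maps $u(t)=\kappa_t(x(0),\ldots,x(t))$.
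A \emph{randomized controller} is a sequence of Borel maps $u(t)=\kappa_t(\omega,x(0),\ldots,x(t))$, where $\omega$ is a random element of a standard Borel space whose law does not depend on $\theta$.
As in \cite{Hanba}, the task ends when the target, or a prescribed neighborhood of it, has been reached.

\begin{asm}\label{asm:analytic}
The map $f$ is real analytic.
\end{asm}

\begin{asm}\label{asm:reach}
For each $x$ there is an integer $N_x$ such that, for each $\theta\in\Omega$, there are $\nu\in\{1,\ldots,N_x\}$ and $u[0,\nu-1]$ with
\[
\varphi_\nu(x,u,\theta)=x_\ast,\qquad
\rank\frac{\partial\varphi_\nu(x,u,\theta)}{\partial u[0,\nu-1]}=n .
\]
\end{asm}
For compact $\Omega$ this is the reachability assumption of \cite{Hanba}.
Indeed, by the implicit function theorem a length $\nu$ that serves one parameter serves the nearby ones, and a finite subcover gives $N_x$.
If one can take $N_x=N$ for all $x$, we say that the assumption holds \emph{with horizon $N$}.

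The parameter need not be identifiable.
Call $\theta,\theta'\in\Theta$ \emph{equivalent}, $\theta\sim\theta'$, if $f(\cdot,\cdot,\theta)=f(\cdot,\cdot,\theta')$.
An \emph{$r$-cell} is an analytic map $\sigma:D\to\Theta$ on a nonempty connected open set $D\subset\Rset^r$, and a $0$-cell is a point.
A cell \emph{represents} $\theta$ if $\theta\sim\sigma(s)$ for some $s$.
Finite sets count as countable.

Two standard facts will be used repeatedly.
\begin{itemize}
\item[(F1)] An analytic function on a connected open set either vanishes identically or has a Lebesgue null zero set.
Hence an analytic matrix has its maximal rank almost everywhere.
\item[(F2)] If an analytic map $\Rset^k\to\Rset^n$ has rank $n$ somewhere, it is a submersion almost everywhere.
Hence its image has interior points, and it sends a random vector with a density to one with a density.
\end{itemize}

\section{Main results}
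We begin with exact measurements and exact computation, and treat errors afterwards.
Assumption~\ref{asm:analytic} is in force in Lemmas~\ref{lem:zero}--\ref{lem:sat}.
The first lemma is classical, and the second says that the rank condition supplies excitation.

\begin{lemma}\label{lem:zero}
Let $\sigma:D\to\Theta$ be an $r$-cell with $r\ge1$, and let $h:D\to\Rset^k$ be analytic and not identically zero.
Then $\sigma(\{h=0\})$ is covered by the images of countably many $(r-1)$-cells.
\end{lemma}

\proof
We may take $k=1$.
Each zero of $h$ has finite order, so it belongs to one of the analytic hypersurfaces $\{\partial^\alpha h=0,\ \nabla\partial^\alpha h\ne0\}$, where $\alpha$ is a multi-index.
Parameterize each of them by countably many connected charts and compose with $\sigma$.
\qed

\begin{lemma}\label{lem:sep}
Suppose that $u\mapsto\varphi_\nu(x,u,\theta)$ has rank $n$ somewhere.
If $\theta'\in\Theta$, $\theta'\not\sim\theta$ and $L\ge\nu+1$, then $X_L(x,u,\theta)\ne X_L(x,u,\theta')$ for almost every $u$.
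\end{lemma}

\proof
Otherwise, by (F1), the two state sequences agree for all $u$.
Then $f(\xi,v,\theta)=f(\xi,v,\theta')$ for all $v$ and all $\xi$ in the image of $\varphi_\nu(x,\cdot,\theta)$.
This image has interior points, so $\theta\sim\theta'$ by (F1).
\qed

The deterministic controller keeps a countable family of cells and lowers their dimension with each block of inputs.
Below, $x$ always denotes the state at the beginning of the current block.

\begin{alg}\label{alg:det}\rm
\ \\
\noindent{\bf(Initialization)}
Let $L=N_x$.
If $X_L(x,u,\cdot)$ is constant on $\Theta$ for every $u$, apply the input of Assumption~\ref{asm:reach} for any element of $\Omega$, and stop.
Otherwise apply a $u$ for which it is not constant.
Let $\mathcal F$ be a countable family of $(d-1)$-cells covering the parameters that reproduce the observed block.

\smallskip\noindent{\bf(Loop)}
Repeat the following $d-1$ times.
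\begin{enumerate}
\item Delete the cells that represent no element of $\Omega$.
Replace each cell whose values are all equivalent by one of its values.
\item With $L=N_x+1$, apply a $u$ such that $X_L(x,u,\sigma(\cdot))$ is nonconstant for every $\sigma\in\mathcal F$ of positive dimension.
\item Replace each such $\sigma$ by countably many cells of one dimension less, covering those of its values that reproduce the observed block.
\end{enumerate}

\noindent{\bf(Termination)}
Now $\mathcal F$ consists of points.
Delete those equivalent to no element of $\Omega$.
Apply an input of length $N_x+1$ under which any two inequivalent points of $\mathcal F$ give different state sequences.
Choose $\widehat\theta\in\mathcal F$ that reproduces this block.
From the resulting state, apply the steering input of Assumption~\ref{asm:reach} for $\widehat\theta$.
\end{alg}

\begin{theorem}\label{thm:det}
Under Assumptions~\ref{asm:analytic} and~\ref{asm:reach}, for every $x(0)$ and $\theta\in\Omega$, Algorithm~\ref{alg:det} is feasible and ends at $x_\ast$ after at most $d+2$ blocks.
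If the horizon is $N$, it takes at most $2N+d(N+1)$ steps.
\end{theorem}

\proof
If the algorithm stops in the initialization, the trajectory does not depend on the parameter, so it ends at $x_\ast$.
Otherwise Lemma~\ref{lem:zero}, applied to the identity map of $\Theta$, provides $\mathcal F$.

After step~1 of the loop, each cell of positive dimension has a value $\sigma(s)$ equivalent to an element of $\Omega$, and a value $\sigma(s')\not\sim\sigma(s)$.
By Assumption~\ref{asm:reach} and Lemma~\ref{lem:sep}, almost every input of length $N_x+1$ separates these two values.
Since $\mathcal F$ is countable, almost every input is admissible in step~2.
Step~3 is then feasible by Lemma~\ref{lem:zero}, whatever states are observed.

Each step preserves countability and the property that some cell represents the true parameter.
After $d-1$ passes, $\mathcal F$ is therefore a countable set of points, one of which is equivalent to $\theta$.
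By Lemma~\ref{lem:sep}, almost every input separates all the inequivalent pairs left in the termination part.
Hence $\widehat\theta\sim\theta$, and the last block ends at $x_\ast$.
With horizon $N$, the first and last blocks have length at most $N$, and the $d$ others have length $N+1$.
\qed

Algorithm~\ref{alg:det} spends a whole block on each dimension, because each observation may put the plant in an exceptional state where nothing can be learned for a while.
For a fixed parameter and random inputs, exceptional states have probability zero after the first $N$ steps.
To exploit this for every parameter, including the singular ones, we first reparameterize.

Call an $r$-cell $\sigma$ \emph{regular at $s$} if no nonzero $v\in\Rset^r$ satisfies $\frac{\partial f(x,u,\sigma(s))}{\partial s}v=0$ for all $(x,u)$.
A $0$-cell is regular.
The next proof uses the usual functional dependence argument; compare \cite[Lemma~2.3]{Sontag}.

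\begin{lemma}\label{lem:regular}
There is a countable family $\mathcal R$ of cells of dimension at most $d$ such that every $\theta\in\Theta$ is equivalent to some $\sigma(s)$ with $\sigma\in\mathcal R$ regular at $s$.
\end{lemma}

\proof
We prove by induction on $r$ that the values of any $r$-cell $\sigma$ admit such a family, with dimensions at most $r$.
The identity map of $\Theta$ then gives the lemma.
The case $r=0$ is trivial.

Let $\mathcal H$ be the set of functions $s\mapsto f_i(x,u,\sigma(s))$, for all $i,x,u$.
Let $\rho$ be the maximum over $s$ of the dimension of the span of their gradients at $s$.
If $\rho=0$, all values of $\sigma$ are equivalent and one point suffices.
Otherwise choose $h_1,\ldots,h_\rho\in\mathcal H$ and a $\rho\times\rho$ minor $\Delta\not\equiv0$ of their Jacobian.
Lemma~\ref{lem:zero} and the induction hypothesis deal with $\sigma(\{\Delta=0\})$.

If $\rho=r$, then $\sigma$ is regular wherever $\Delta\ne0$.
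If $\rho<r$, cover $\{\Delta\ne0\}$ by countably many open sets on each of which $h_1,\ldots,h_\rho$ extend to analytic coordinates ranging over a box.
By the maximality of $\rho$, no function in $\mathcal H$ depends on the other $r-\rho$ coordinates.
Freezing them gives a $\rho$-cell that represents all values of $\sigma$ on that open set, and the induction hypothesis applies to it.
\qed

Part (a) of the next lemma is a saturation property of the kind familiar from discrete-time accessibility theory \cite{JS}.
Part (b) shows that, after the first $N$ steps, one step per parameter suffices to reach full rank.

\begin{lemma}\label{lem:sat}
Let Assumption~\ref{asm:reach} hold with horizon $N$, let $\theta\in\Omega$, and put $\ell=\min\{n,N\}$.
\begin{enumerate}
\item[(a)] For almost every $x$, the map $u\mapsto\varphi_\ell(x,u,\theta)$ has rank $n$ somewhere.
\item[(b)] Let $\sigma$ be an $r$-cell, $r\le d$, that is regular at $s$, and let $\sigma(s)\sim\theta$.
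Then, for every $x$ and almost every $u$, the matrix $\partial X_{N+d}(x,u,\sigma(s))/\partial s$ has rank $r$.
\end{enumerate}
\end{lemma}

\proof
By Assumption~\ref{asm:reach} and the chain rule, $f(\cdot,\cdot,\theta)$ has rank $n$ somewhere.
By (F2), for independent inputs with densities,
\begin{equation}
\text{if $x(t)$ has a density, so does $x(t+1)$.}
\label{eq:density}
\end{equation}
Let $x(0),u(0),u(1),\ldots$ be independent standard Gaussian vectors, and run (\ref{eq:system}) with the parameter $\theta$.
Each window $(x(i),u[i,i+j-1])$ has a density.
Thus any analytic matrix function, evaluated on such a window, almost surely has its maximal rank, whatever $i$ is.

(a) Let $S_{i,t}$ be the column space of $\partial x(t)/\partial u[i,t-1]$, with $S_{t,t}=\{0\}$.
Almost surely its dimension is a number $a_{t-i}$ that depends only on $t-i$.
Since $S_{1,t}\subset S_{0,t}$, the sequence $(a_j)$ is nondecreasing, and Assumption~\ref{asm:reach} gives $a_N=n$.

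Suppose that $a_{j+1}=a_j$.
Then almost surely the columns of $\partial x(j+1)/\partial u(0)$ lie in $S_{1,j+1}$.
Multiplying by $\partial x(t)/\partial x(j+1)$ gives $S_{0,t}=S_{1,t}$, that is, $a_t=a_{t-1}$, for all $t\ge j+1$.
So the sequence increases strictly until it equals $n$, and $a_\ell=n$.
Fubini's theorem gives (a).

(b) Put $A(x,u)=\partial f(x,u,\sigma(s))/\partial s$ and
\[
W_{i,t}=\bigcap_{i\le\tau<t}\ker A(x(\tau),u(\tau)),\qquad W_{i,i}=\Rset^r .
\]
Almost surely $\dim W_{i,t}$ is a number $k_{t-i}$ that depends only on $t-i$.
The sequence $(k_j)$ is nonincreasing, and $k_0=r$.

Suppose that $k_{j+1}=k_j>0$.
Then almost surely $W_{i,i+j}\subset\ker A(x(i+j),u(i+j))$ for every $i$.
Induction on $t$ gives
\begin{equation}
W_{0,j}\subset\ker A(x(t),u(t))\quad\text{for all }t\ge0.
\label{eq:kernel}
\end{equation}
By Fubini's theorem we can fix $x(0)$ and $u[0,j-1]$ so that $W_{0,j}$ contains some $v\ne0$ and (\ref{eq:kernel}) holds for almost every continuation of the input.
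By continuity it holds for every continuation.
By Assumption~\ref{asm:reach} at $x(j)$, for some $\nu$ the pairs $(x(j+\nu),u(j+\nu))$ then fill a set with interior points.
Hence $A(\cdot,\cdot)v\equiv0$, which contradicts regularity.
So $(k_j)$ decreases strictly until it vanishes, and $k_r=0$.

Now start from the given state $x$, keeping the Gaussian inputs.
By (F2), $x(\nu)$ has a density for some $\nu\le N$, so $W_{\nu,\nu+r}=\{0\}$ almost surely.
Finally, $\partial x(0)/\partial s=0$ and
\[
\frac{\partial x(t+1)}{\partial s}=\frac{\partial f}{\partial x}\,\frac{\partial x(t)}{\partial s}+A(x(t),u(t)).
\]
Hence the kernel of $\partial X_{N+d}/\partial s$ lies in $W_{0,N+d}\subset W_{\nu,\nu+r}$.
\qed

\begin{alg}\label{alg:rand}\rm
\ \\
\noindent{\bf(Initialization)}
Fix any probability density on $\Rset^m$, and apply $N+d$ independent inputs drawn from it.
Let $\Lambda$ be the set of pairs $(\sigma,s)$, $\sigma\in\mathcal R$, such that $\sigma(s)$ reproduces the observed states and $\partial X_{N+d}(x(0),u,\sigma(s))/\partial s$ has full column rank.

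\smallskip\noindent{\bf(Termination)}
Apply $\min\{n,N\}+1$ further independent inputs from the same density.
Choose a pair $(\sigma,s)\in\Lambda$ that also reproduces this block, together with an input of length at most $N$ that steers the current state to $x_\ast$ under $\sigma(s)$.
Apply that input.
If there is no such choice, apply zero inputs.
\end{alg}

\begin{theorem}\label{thm:rand}
Let Assumptions~\ref{asm:analytic} and~\ref{asm:reach} hold with horizon $N$.
Algorithm~\ref{alg:rand} can be realized as a randomized controller.
For every $x(0)$ and every $\theta\in\Omega$, it reaches $x_\ast$ within $2N+d+\min\{n,N\}+1$ steps with probability one.
\end{theorem}

\proof
For each $\sigma$ and each steering length, the admissible triples (data, $s$, steering input) form a locally closed subset of a Euclidean space, hence a countable union of compact sets.
Enumerate all these compact sets.
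Take the first whose section at the observed data is nonempty, and take the lexicographically least point of that section.
This choice is Borel.

For each $\sigma$, the points $s$ with $(\sigma,s)\in\Lambda$ are isolated, because an immersion is locally injective.
So $\Lambda$ is countable.
By Lemmas~\ref{lem:regular} and~\ref{lem:sat}(b), it almost surely contains a pair with $\sigma(s)\sim\theta$, and then an admissible choice exists.

By (F2) and (\ref{eq:density}), $x(N+d)$ has a density, so it almost surely has the property in Lemma~\ref{lem:sat}(a).
Condition on the first block, which fixes this state and $\Lambda$.
By Lemma~\ref{lem:sep}, the second block almost surely rejects all of the countably many pairs with $\sigma(s)\not\sim\theta$.
The chosen parameter is thus equivalent to $\theta$, and the last block ends at $x_\ast$.
\qed

We turn to lower bounds.
They hold even if the state only has to enter $B(x_\ast,1/2)$.

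\begin{theorem}\label{thm:lower}
Let $d,N\ge1$, $n=m=1$, $\Theta=\Rset^d$, $\Omega=[-2\pi,2\pi]^d$, $x_\ast=0$ and $x(0)=1$.
Each of the following holds for some system that satisfies Assumptions~\ref{asm:analytic} and~\ref{asm:reach} with horizon $N$.
\begin{enumerate}
\item[(a)] For every deterministic controller there is $\theta\in\Omega$ such that $x(t)\ge1/2$ for all $t<2N+d(N+1)$.
\item[(b)] For every randomized controller there is $\theta\in\Omega$ such that, with positive probability, $x(t)\ge1/2$ for all $t<2N+d-1$.
\end{enumerate}
\end{theorem}

\proof
Put $P=(d+1)N$ and $Q=P+d$.
Let $Z$ be the set of integers in $[1,P]$ that are not multiples of $N$.
Both systems have the form
\begin{equation}
\begin{split}
f(x,u,\theta)&=x+1+b(x)\cos(u+p(x,\theta)),\\
b(x)&=2^{|Z|}(Q+2)(1+x^2)\prod_{a\in Z}(x-a),
\end{split}
\label{eq:example}
\end{equation}
with an analytic \emph{offset} $p$ specified later.
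From $a\in Z$ the state moves to $a+1$, whatever the input.

Call $x$ \emph{free} if $|x-a|\ge1/2$ for all $a\in Z$.
For free $x$ and $y\in[0,Q]$,
\[
|b(x)|\ge(Q+2)(1+x^2)>|y-x-1|.
\]
Hence a free state can be sent to $0$ in one step with $\partial f/\partial u\ne0$.
If $|x-a|<1/2$ with $a\in Z$, then $|b(x)|\ge|x-a|$, so $x$ can be sent to $a+1$.
In this way it reaches a multiple of $N$, which is free, in at most $N-1$ steps in total.
Thus Assumption~\ref{asm:reach} holds with horizon $N$.

For free $x$, $y\in[0,Q]$ and any $u$, define $\beta(x,u,y)\in[-\pi,\pi)$ by
\[
\beta(x,u,y)\equiv\arccos\frac{y-x-1}{b(x)}-u\pmod{2\pi}.
\]
An offset of this value sends $x$ to $y$ under the input $u$.
Also, $|f(x,u,\theta)-x-1|\le|b(x)|$, and $b$ vanishes at $1,\ldots,N-1$.
So there is $\eta_0>0$ such that, for all inputs and offsets,
\begin{equation}
|x(t)-1|<\eta_0\ \Rightarrow\ x(t),\ldots,x(t+N-1)\ge1/2 .
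\label{eq:slow}
\end{equation}
Below, the constants in $O(\cdot)$ depend only on $d$ and $N$.

\smallskip
(a) Put $g_j=(j+1)N$ for $0\le j\le d$, and $c_j=P+j$ for $1\le j\le d$.
For a large integer $M$, let $p(\cdot,\theta)$ be the polynomial of degree at most $2d$ with
\[
\begin{aligned}
p(g_j,\theta)&=\pi\cos(M^{d+1-j}\theta_1)&&(0\le j\le d),\\
p(c_j,\theta)&=\theta_{j+1}&&(1\le j<d),\\
p(c_d,\theta)&=\pi\cos\theta_1 .
\end{aligned}
\]
Given a controller, we construct a state sequence in reply to its inputs, and then find a parameter that generates this sequence.
Along the way we choose angles $\alpha_0,\ldots,\alpha_{d+1}\in[0,2\pi)$ with $M\alpha_j\equiv\alpha_{j-1}\pmod{2\pi}$.
Given $\alpha_{j-1}$, the $M$ possible values of $\alpha_j$ are equally spaced.
So $\pi\cos\alpha_j$ can be placed within $\pi^2/M$ of any number in $[-\pi,\pi]$.

The first $N-1$ steps lead to $g_0$.
Choose $\alpha_0$ with $\pi\cos\alpha_0=\beta(g_0,u(N-1),N+1)$, and declare $x(N)=N+1$.

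Put $t_j=N+(j-1)(N+1)$.
Stage $j=1,\ldots,d$ starts at time $t_j$ in the state $jN+1$, and $N-1$ steps later the state is $g_j$.
After seeing the input at $g_j$, choose $\alpha_j$ so that the offset $\pi\cos\alpha_j$ leads to a state
\[
y_j=c_j+O(1/M).
\]
For large $M$ this state is free.
Let $u$ be the controller's input at $y_j$.
If $j<d$, put $\beta_j=\beta(y_j,u,(j+1)N+1)$ and declare $x(t_{j+1})=(j+1)N+1$.
If $j=d$, put $\beta_d=\beta(y_d,u,1)$ and choose $\alpha_{d+1}$ with $\pi\cos\alpha_{d+1}=\beta_d+O(1/M)$.

Now set $\theta_1=\alpha_{d+1}$, so that $p(g_j,\theta)=\pi\cos\alpha_j$ for $0\le j\le d$.
The equations
\[
p(y_j,\theta)=\beta_j\qquad(1\le j<d)
\]
are linear in $\theta_2,\ldots,\theta_d$.
The Lagrange basis polynomials do not depend on $M$, and the nodal values involving $\theta_1$ are bounded by $\pi$.
So the matrix of these equations is $I+O(1/M)$, and their right-hand sides are $\beta_j+O(1/M)$.
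For large $M$ they have a solution in $[-2\pi,2\pi]^{d-1}$.

With this $\theta\in\Omega$, the closed loop follows the constructed sequence up to $y_d$, and all these states are at least $1/2$.
Moreover $p(y_d,\theta)=\beta_d+O(1/M)$, so $x(t_{d+1})=1+O(1/M)$.
Fix $M$, depending only on $d$ and $N$, so large that all of the above holds and (\ref{eq:slow}) applies.
Then $x(t)\ge1/2$ for all $t<t_{d+1}+N=2N+d(N+1)$.

\smallskip
(b) Put $\zeta_1=N$, $\zeta_j=P+j$ for $2\le j\le d$, and $\zeta_{d+1}=1$.
Let $p(\cdot,\theta)$ be the polynomial of degree less than $d$ with $p(\zeta_j,\theta)=\theta_j$ for $1\le j\le d$.
Fix $\omega$, and draw $\theta$ uniformly from $\Omega$.
Write
\[
y_j=x(N-2+j),\qquad u_j=u(N-2+j),\qquad q_j=p(y_j,\theta).
\]
Then $y_1=\zeta_1$, and $y_j,u_j$ are Borel functions of $q_1,\ldots,q_{j-1}$.
For small $\eta>0$, let $E_0$ be the sure event and
\[
E_j=E_{j-1}\cap\{|q_j-\beta(y_j,u_j,\zeta_{j+1})|<\eta\}\qquad(1\le j\le d).
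\]
On $E_{j-1}$ we have $y_i=\zeta_i+O(\eta)$ for $i\le j$.
So $y_j$ is free, and each linear functional $p(y_i,\cdot)$, $i\le j$, is within $O(\eta)$ of the $i$-th coordinate.
In particular these functionals are linearly independent.

On $E_{j-1}$, the law of $\theta$ given $q_1,\ldots,q_{j-1}$ is uniform on the section
\[
\{\vartheta\in\Omega:\ p(y_i,\vartheta)=q_i\ \text{for all } i<j\}.
\]
This follows by induction, since each step conditions a uniform law on a linear functional that is determined by the earlier values.
The section contains a point with $p(y_j,\vartheta)=\beta(y_j,u_j,\zeta_{j+1})$ whose coordinates are bounded by $\pi+O(\eta)$.
This point is interior to $\Omega$, so $E_j$ has positive conditional probability on $E_{j-1}$.

Hence $E_d$ has positive probability.
On $E_d$ we have $x(N-1+d)=1+O(\eta)$, and for small $\eta$, (\ref{eq:slow}) gives $x(t)\ge1/2$ for all $t<2N+d-1$.
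Since $\omega$ was arbitrary, Fubini's theorem yields a $\theta$ for which this happens with positive probability in $\omega$.
\qed

Analyticity cannot be relaxed to smoothness in Theorem~\ref{thm:det}.
Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$.
Take $\Omega=[0,1]$, $x_\ast=0$ and
\[
f(x,u_1,u_2,\theta)=(1-c)(x+1)+cu_2,\qquad c=\chi(4^x(u_1-\theta)).
\]
Assumption~\ref{asm:reach} holds with horizon $1$.
Feed any deterministic controller the states $x(t)=t+1$.
The parameters for which $c\ne0$ at some time have measure at most $\sum_{k\ge1}2\cdot4^{-k}=2/3$.
For all the others, this divergent sequence is the true trajectory.

The rank condition is also needed for the time bound.
Identify $\Rset^2$ with $\mathbb C$ and fix $J\ge1$.
Let $\lambda_0,\ldots,\lambda_J$ be real homogeneous polynomials of degree $J$ on $\Rset^2$ with $\lambda_j(e^{\mathrm ik})=\delta_{jk}$ for $0\le k\le J$.
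Take $\Omega=[0,2\pi]$ and
\[
f(x,u,\theta)=e^{\mathrm i}x\Big(1+\cos\Big(u+\sum_{j=0}^J\lambda_j(x)\,\pi\cos(M^{J-j}\theta)\Big)\Big).
\]
For each parameter, the origin is reachable in one step from every state.
Start from $x(0)=1$, and let $\alpha_t\equiv M^{J-t}\theta$.
If $x(t)=\rho e^{\mathrm it}$ with $1\le\rho\le2^t$ and $t\le J$, the offset is $\rho^J\pi\cos\alpha_t$.
For an integer $M\ge2\pi\,2^{J^2}$, we can choose the angles successively, as in the proof above, so that the outer cosine is nonnegative.
Thus every deterministic controller has a parameter with $|x(t)|\ge1$ for $t\le J+1$, and $J$ is arbitrary.

\medskip
We now allow errors, and for the moment assume only that $f$ is continuous.
The plant and the measurement become
\begin{equation}
x(t+1)=f(x(t),u(t)+e(t),\theta)+w(t),\qquad y(t)=x(t)+v(t).
\label{eq:perturbed}
\end{equation}
Let $G\subset\Rset^n$ be an open target set.

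A \emph{finite controller} is a finite decision tree with three kinds of nodes.
A test node branches according to whether the current $y(t)$ lies in a fixed open ball.
An action node applies a fixed input and advances time by one step.
A leaf stops.
Such a controller solves no equations on line and remembers only its current node.
Its \emph{duration} is the largest number of actions on a path.
It \emph{succeeds from $(x(0),\theta)$ with margin $\delta$} if the true state is in $G$ when it stops, for all $e,w,v$ in (\ref{eq:perturbed}) whose values have norm at most $\delta$.

\begin{theorem}\label{thm:robust}
Let $f$ be continuous, $G$ open, and $K\subset\Rset^n\times\Theta$ nonempty and compact.
\begin{enumerate}
\item[(a)] Suppose that a deterministic controller brings the state of (\ref{eq:system}) into $G$ at some finite time for every $(x(0),\theta)\in K$.
Then there are a finite controller and $\delta>0$ such that it succeeds from every point of $K$ with margin $\delta$.
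If the given controller needs at most $T$ steps, the duration can be taken to be at most $T$.
\item[(b)] Suppose that, for every $(x(0),\theta)\in K$, a randomized controller brings the state of (\ref{eq:system}) into $G$ within $T$ steps with probability one.
For each $\gamma\in(0,1)$ there are $\delta>0$ and a probability distribution on finitely many finite controllers of duration at most $T$ with the following property.
From each point of $K$, the controller drawn succeeds with margin $\delta$ with probability greater than $1-\gamma$.
\end{enumerate}
\end{theorem}

The converse of (a) is trivial, so a robust finite controller exists exactly when the unperturbed problem has any deterministic solution.
The proof of (a) is a compactness argument in the manner of K\"onig's lemma, and that of (b) is the minimax argument behind Yao's principle \cite{Yao}.

\medskip
\proof
Call a compact subset of $\Rset^n\times\Theta$ \emph{$T$-safe} if some finite controller of duration at most $T$ succeeds, with one positive margin, from all points of an open neighborhood of it.
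Call it \emph{safe} if it is $T$-safe for some $T$.
We need three facts, in which $C$ and $K'$ are nonempty and compact.
\begin{enumerate}
\item[(S1)] If $x\in G$, then $\{x\}\times C$ is $0$-safe.
\item[(S2)] If $\{(f(x,u,\theta),\theta):\theta\in C\}$ is $T$-safe for some $u$, then $\{x\}\times C$ is $(T+1)$-safe.
\item[(S3)] If every nonempty slice $K'\cap(\{\xi\}\times\Theta)$ is safe, so is $K'$.
The same holds with $T$-safe in place of safe.
\end{enumerate}
For (S1), stop at once.
For (S2), apply $u$ and then run the given controller.
By continuity and the compactness of $C$, this first step maps a neighborhood of $\{x\}\times C$ into the given neighborhood for all sufficiently small $e,w$.

For (S3), let $U_\xi$ and $\delta_\xi$ be the neighborhood and the margin for the slice at $\xi$.
By compactness there is $r_\xi>0$ such that every $(x,\theta)\in K'$ with $\norm{x-\xi}\le3r_\xi$ lies in $U_\xi$.
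Choose finitely many points $\xi_i$ such that the balls $B(\xi_i,r_{\xi_i})$ cover the projection of $K'$ to $\Rset^n$.
The new controller finds the first $i$ with $y\in B(\xi_i,2r_{\xi_i})$ and runs the controller of that slice; it stops if there is no such $i$.
Take $\delta>0$ smaller than all $r_{\xi_i}$ and $\delta_{\xi_i}$.

Let $U$ consist of the pairs $(x,\theta)$ such that $x\in\bigcup_iB(\xi_i,r_{\xi_i})$ and, for each $i$, either $\norm{x-\xi_i}>3r_{\xi_i}$ or $(x,\theta)\in U_{\xi_i}$.
This set is open and contains $K'$.
From a point of $U$, some index passes the test.
Any index that passes has $\norm{x-\xi_i}<3r_{\xi_i}$, so $(x,\theta)\in U_{\xi_i}$.
The new controller therefore succeeds on $U$ with margin $\delta$.
Tests take no time steps, so (S3) follows.

\smallskip
(a) Suppose that $K$ is not safe.
By (S3), it has a nonempty slice $\{x_0\}\times C_0$ that is not safe.
Given $\{x_t\}\times C_t$ that is not safe, let $u_t=\kappa_t(x_0,\ldots,x_t)$ be the input of the given controller.
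By (S2) and (S3) there is $x_{t+1}$ such that
\[
C_{t+1}=\{\theta\in C_t:f(x_t,u_t,\theta)=x_{t+1}\}
\]
is nonempty and $\{x_{t+1}\}\times C_{t+1}$ is not safe.
The nested compact sets $C_t$ have a common point.
For this parameter the closed-loop trajectory is $(x_t)$, which avoids $G$ by (S1).
This is a contradiction.

If $K$ is merely not $T$-safe, the same construction gives sets $\{x_t\}\times C_t$ that are not $(T-t)$-safe for $0\le t\le T$.
For any parameter in $C_T$ the trajectory then avoids $G$ up to time $T$.
This proves the assertion on the duration.

\smallskip
(b) Let $H$ be the set of continuous $h:K\to[0,1]$ such that some finite controller of duration at most $T$ succeeds, with one positive margin, wherever $h>0$.
Let $\mu$ be a Borel probability measure on $K$.
By Fubini's theorem, some value of $\omega$ gives a deterministic controller that reaches $G$ within $T$ steps from $\mu$-almost every point.
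It then does so on a compact set $K'$ with $\mu(K')>1-\gamma$.
By the proof of (a), $K'$ is $T$-safe, and Urysohn's lemma gives
\begin{equation}
\int h\,d\mu>1-\gamma\quad\text{for some }h\in H.
\label{eq:prior}
\end{equation}

Let $V$ be the open convex set of continuous functions $g$ on $K$ with $\min g>1-\gamma$.
Suppose that the convex hull of $H$ misses $V$.
The Hahn--Banach and Riesz theorems then give a nonzero signed measure $\mu$ with $\int h\,d\mu\le\int g\,d\mu$ for all $h\in H$ and $g\in V$.
Since $V$ is stable under adding nonnegative functions, $\mu$ is positive, and we normalize it.
Taking constants $g\downarrow1-\gamma$ contradicts (\ref{eq:prior}).

Hence some finite convex combination $\sum_ip_ih_i$ of elements of $H$ exceeds $1-\gamma$ on $K$.
Draw the controller of $h_i$ with probability $p_i$, and let $\delta$ be the least of the margins.
\qed

\begin{theorem}\label{thm:final}
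Let $\Omega$ and a nonempty set $\Xi$ of initial states be compact.
Let $\varepsilon>0$ and $G=B(x_\ast,\varepsilon)$.
In each of the following cases, some finite controller succeeds from all of $\Xi\times\Omega$ with one positive margin.
\begin{enumerate}
\item[(a)] The map $f$ is continuous, $G$ is reachable from every state for every $\theta\in\Omega$, and for each $x\in\Xi$ there are $L$ and $u$ such that all level sets of $X_L(x,u,\cdot)$ in $\Omega$ are countable.
\item[(b)] Assumptions~\ref{asm:analytic} and~\ref{asm:reach} hold.
\end{enumerate}
In case (b) with horizon $N$, the duration can be taken to be at most $2N+d(N+1)$, and for $\varepsilon\le1/2$ no smaller bound holds for all such systems.
In the same case, the conclusion of Theorem~\ref{thm:robust}(b) holds on $\Xi\times\Omega$ with $T=2N+d+\min\{n,N\}+1$.
\end{theorem}

\proof
In case (a), consider the following controller for the unperturbed plant.
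Apply $u$, and list the countably many parameters in $\Omega$ that reproduce the response.
For each of them in turn, apply an input that would bring the current state into $G$ under that parameter.
The state enters $G$ at the latest during the turn of the true parameter, so Theorem~\ref{thm:robust}(a) applies.
The assertions on case (b) follow from Theorem~\ref{thm:robust} together with Theorems~\ref{thm:det}, \ref{thm:rand} and~\ref{thm:lower}(a).
\qed

An excitation signal makes $X_L(x,u,\cdot)$ an immersion, and the level sets of an immersion are discrete.
Case (a) therefore covers every system to which \cite[Theorem~2]{Hanba} applies.
It uses neither differentiability, nor convexity of $\Omega$, nor the controllability rank condition, nor prior bounds on the steering inputs.

\section{Conclusion}
For analytic systems, reachability with the rank condition suffices for exact adaptive set-point regulation.
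With horizon $N$ and $d$ parameters, the optimal worst-case deterministic time is $2N+d(N+1)$, and randomization reduces the cost of each parameter from $N+1$ steps to one.
For continuous systems, compact uncertainty and open targets, finite memory and a positive robustness margin cost no additional time.

These results concern what can be achieved, and they make no claim of computational efficiency.
Algorithms~\ref{alg:det} and~\ref{alg:rand} handle countable families of cells, and Theorem~\ref{thm:robust} gives no estimate of the margin or of the size of the tree.
Such estimates remain to be found.
So does the exact worst-case randomized time, which for scalar systems lies between $2N+d-1$ and $2N+d+2$.

\end{document}
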